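# Minimax Regret of Multi-Agent Bandits on Hierarchical Hypergraphs: Not Every Local Arm Must Be Paid For

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-agent multi-armed bandits (MAMAB) in which agents with $K$ arms form $\rho$ overlapping groups of size $d$, giving $A_{\rm loc}=\rho K^d$ local arms. Disjoint groups have minimax regret of order $\sqrt{\rho A_{\rm loc}T}$. We ask whether this price is unavoidable when every group contains an agent of its own, and show that it is not. Let the groups be the root-to-leaf paths of a $b$-ary tree, with $K$ slightly larger than $\log^2 b$ or more. For long horizons, we prove that the minimax regret is
$$\sqrt{\rho A_{\rm loc}T\big/(\log b)^{\,d-2+2^{1-d}}}$$
up to a factor $C^{\pm d}$, where $C$ is universal. On a star, the saving is exactly of order $(\log\rho)^{1/4}$. On deep trees it is polynomial in $\rho$, and for large $b$ the effective number of local arms per group drops from $K^d$ to $K^{(1/2+o(1))d}$. Our algorithm uses polynomial extrapolation to estimate what an arm is worth without learning how the other agents should respond to it.

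## 1 Introduction

In the MAMAB problem, a learner chooses one arm for each of $m$ agents in every round. The agents are arranged into $\rho$ groups, which form a hypergraph. Each group returns a noisy reward that depends on its *local arm*, the tuple of arms played by its members. The learner wants to maximize the sum of these rewards over $T$ rounds. The model has been used for wind farm control and other coordination tasks (Bargiacchi et al. 2018; Verstraeten et al. 2020).

The usual measure of difficulty is the number of local arms $A_{\rm loc}=\rho K^d$. Jin, Hsu, Chang, and Xu (2024) gave the frequentist bound $\tilde O\big(\rho\sqrt{((C/\epsilon)^\rho+A_{\rm loc})T}\big)$ for $\epsilon$-exploring multi-agent Thompson sampling. They also proved a lower bound $\Omega(\sqrt{A_{\rm loc}T/\rho})$, so $\sqrt{A_{\rm loc}}$ is the right dependence for constant $\rho$. For general $\rho$, combinatorial semi-bandit algorithms attain
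$$\sqrt{\rho A_{\rm loc}T}=\rho\sqrt{K^dT}\tag{1}$$
up to logarithms (Audibert, Bubeck, and Lugosi 2014; Kveton et al. 2015). This charges each group the full price of a $K^d$-armed bandit, and it is optimal for disjoint groups.

Overlap can lower the price for a simple reason. If many groups depend on the same few agents, there are few decisions to make, and local rewards can be pooled. Suppose instead that every group has a private agent. Each group then has its own best response to each choice of the shared agents, unrelated to the best responses of other groups. The worth of a shared agent's arm depends on all these responses. *Must the learner then pay for every local arm?*

We show that the answer is no. A shared agent needs only the average value of the best responses to its arm, and this average is cheaper to obtain than the responses themselves. In a hierarchy, the saving compounds from level to level.

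**Main contributions.**

- We introduce Hierarchical Extrapolation (HEX), which improves on (1) by the factor $C^{-d}(\log b)^{(d-2+2^{1-d})/2}$ on hierarchies with branching factor $b$. For suitable constant $b$ and $K$, this is a power of $\rho$. All earlier bounds that we know of are at least of order (1) on these hypergraphs.
- We prove a lower bound for all policies that matches up to a constant per level. This determines the minimax regret up to constants for every fixed $d$. For a star it is $\Theta\big(\rho K\sqrt T/(\log\rho)^{1/4}\big)$.
- We show that the regret per group and round can vanish while almost all local arms remain unpulled. We also show that, for $K$ in our range, no graph with $O(m)$ edges and no isolated agent is easier than the star by more than a constant factor.

## 2 Preliminary and Background

Each agent has $K\ge2$ arms, and each local arm has a mean in $[0,1]$. The learner observes all $\rho$ local rewards. Given the arms played, rewards are independent across groups and rounds, and have variance at most $1$. This includes $1$-subgaussian rewards. We write $R_T$ for the expected regret against the best joint arm, and $R_T^*$ for its minimax value on a given hypergraph. The letters $c,C$ denote positive universal constants that may change between lines, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

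The **hierarchy** $\mathcal H(b,d)$ has one agent at each vertex of the complete $b$-ary tree with $d$ levels. Its groups are the $\rho=b^{d-1}$ root-to-leaf paths. One can think of each leaf as a worker whose output depends on its own action and those of its supervisors. The leaf is the private agent of its group, and $\mathcal H(b,2)$ is the star with $b$ edges.

Let $\lambda=\max\{1,\log b\}$. Throughout, we assume
$$K\ge\lambda^2\log(e\lambda).\tag{2}$$
Define the *learning costs* $L_j$ and *valuation costs* $V_j$ by
$$L_0=V_0=1,\qquad L_j=K\sqrt{L_{j-1}V_{j-1}},\qquad V_j=KV_{j-1}/\lambda .\tag{3}$$
Then $V_j=(K/\lambda)^j$ and $L_j=K^j/\lambda^{\,j-2+2^{1-j}}$. In particular, $1\le V_j\le L_j\le\lambda^2V_j$.

A **$j$-tree** is the problem on a subtree with $j$ levels when the arms of its ancestors are frozen. A **$j$-forest** consists of $b$ sibling $j$-trees, and a $0$-forest is a single local arm. Fixing the root arm of a $j$-tree leaves a $(j-1)$-forest, which we call an **option**. The $K$ options involve disjoint sets of local arms.

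In these subproblems we normalize rewards by averaging over groups. The **value** $v\in[0,1]$ is the best mean reward, and $\mathrm{Reg}\ge0$ is the sum of the gaps of the joint arms played. The value of a tree is the maximum over its options, and the value of a forest is the average over its trees. For the whole hierarchy, $R_T=\rho\,\mathbb E\,\mathrm{Reg}$.

**Definition 2.1.** An *$(L,V)$-routine* for a forest takes any integer $n\ge1$, plays exactly $n$ rounds, and returns a number $\hat v$, with
$$\|\mathrm{Reg}\|_2\le\sqrt{Ln},\qquad\|\hat v-v\|_2\le\sqrt{V/n}.$$
Different calls share no data or randomness.

The sample mean gives a $(1,1)$-routine for a $0$-forest.

## 3 The Hierarchical Extrapolation Algorithm

Consider a tree whose options have $(L,V)$-routines, where $1\le V\le L\le\lambda^2V$. To *call* an option is to play that root arm while running its routine. HEX has two components.

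**Selection.** Given a set $S$ of options and an accuracy $\delta$, the procedure $\mathrm{Select}(S,\delta)$ finds a nearly best option. If $\delta\ge1$, it returns any option without playing. Otherwise, let $n_0$ be the least power of two with $n_0\ge V/\delta^2$.

A *measurement of size $n$* is the median of the outputs of nine calls of length $n$. Successive measurements of an option have sizes $1,2,4,\dots,n_0/2,n_0,n_0,\dots$, and those of size $n_0$ are called *full*. The index of an option is:

- $+\infty$ before its first measurement;
- its latest measurement plus $\delta u^{3/4}$, if that measurement had size $n_0/u$ with $u\ge2$;
- the average of its full measurements, once it has any.

Select repeatedly measures an option of largest index, and stops after $2|S|$ full measurements. At least $|S|$ of these are *repeats*, meaning that the option already had a full measurement. It returns the option of a uniformly random repeat.

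**Lemma 3.1.** *$\mathrm{Select}(S,\delta)$ uses at most $54|S|V/\delta^2$ rounds. Relative to the best option in $S$, the gap $\Delta$ of the returned option and the regret satisfy*
$$\|\Delta\|_2\le C\delta,\qquad\|\mathrm{Reg}\|_2\le C|S|\sqrt{LV}/\delta .$$

**Extrapolation.** Let $D$ be the largest power of two not exceeding $\max\{1,\lambda/7\}$. Then
$$\lambda/14\le D\le\lambda,\qquad 32^D\le32\sqrt b.\tag{4}$$
Put $J=2D-1$, and define $\alpha_0,\dots,\alpha_J$ by the polynomial identity
$$\sum_{i=0}^{J}\alpha_i\binom Ji t^i=\frac1{D^4}\Big(\sum_{l\ge0}\binom D{2l+1}(-t)^l\Big)^4 .$$
For numbers $Y_1,\dots,Y_J$ with order statistics $Y_{(1)}\ge\dots\ge Y_{(J)}$, let
$$W=\sum_{i=1}^J(\alpha_{i-1}-\alpha_i)Y_{(i)}.\tag{5}$$
Although $W$ uses fewer than $2D$ samples, its expectation behaves like that of a maximum of about $D^2$ samples.

**Lemma 3.2.** *The weights in (5) sum to $1$, and their absolute values sum to at most $2\cdot16^D$. There is a function $F:[0,1]\to[0,1]$ with*
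$$1-F(q)\le6D^2q,\qquad F(q)\le\frac{1-q}{(D^2q)^2},$$
*such that, for i.i.d. integrable $Y_i$ and every real $v$,*
$$\mathbb EW-v=\int_0^\infty\big[1-F(\mathbb P(Y_1>v+x))\big]dx-\int_0^\infty F(\mathbb P(Y_1>v-x))\,dx .\tag{6}$$

**Algorithm 1: HEX on a tree, for $n$ rounds**

1. Set $\eta=\sqrt{216K\sqrt{LV}/n}$, $\ \delta=\sqrt{680KV/(Dn)}$, $\ n_1=\lceil V/\delta^2\rceil$, and $r=\lceil\log(eD)\rceil$.
2. Let $k_0=\mathrm{Select}([K],\eta)$. If $\delta\ge1$, set $Z=0$ and go to Step 5.
3. Call $k_0$ for $n_1$ rounds. Let $Y_0$ be the output, and set $Z=Y_0$.
4. With probability $1/D$, run $J$ trials, compute $W$ from their outputs, and reset $Z=Y_0+D(W-Y_0)$. Each trial uses fresh randomness and proceeds as follows.
   - Draw $u\in\{1,2,4,\dots,D\}$ with probability proportional to $1/u$.
   - Let $S$ consist of $k_0$ and a uniformly random set of $\lceil Ku^2/D^2\rceil$ options.
   - Call the option returned by $\mathrm{Select}(S,u\delta)$ a total of $2r-1$ times, for $n_1$ rounds each, and output the median.
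5. Call $k_0$ for all remaining rounds, and return $Z$.

On a forest, HEX runs independently on the $b$ trees in parallel and returns the average of their outputs. This supplies the routines for the next level. On a $j$-tree we use $(L,V)=(\kappa^{j-1}L_{j-1},\kappa^{j-1}V_{j-1})$, where $\kappa$ is the universal constant of Proposition C.1. The learner runs HEX at the root with $n=T$.

## 4 Finite-Time Frequentist Regret Analysis

### 4.1 Finite-Time Frequentist Regret Bound of HEX

**Theorem 4.1.** *Under (2), for all $b,d,T\ge1$, the regret of HEX on $\mathcal H(b,d)$ satisfies*
$$R_T\le C^d\rho\sqrt{L_dT}=C^d\sqrt{\frac{\rho A_{\rm loc}T}{\lambda^{\,d-2+2^{1-d}}}}.$$

**Corollary 4.2.**

1. *There are constants $b,K$ and $a>0$ such that $R_T=O(\rho^{-a}\sqrt{\rho A_{\rm loc}T})$ for all $d$ and $T$.*
2. *If $K$ is large and $b=\lfloor\exp\sqrt{K/\log K}\rfloor$, then $R_T\le\rho\sqrt{KT}\,(CK\log K)^{d/4}$.*
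3. *Fix $d\ge2$, let $b\to\infty$ under (2), and take $T=\lceil K^d/\lambda^{1/4}\rceil$. Then $R_T=o(\rho T)$, although only $o(A_{\rm loc})$ local arms are ever pulled.*

*Proof.* For the first claim, fix $b$ with $\log b\ge\max\{C^4,2\}$ and fix $K$ satisfying (2). Then $C^d\lambda^{1-d/2}\le\lambda^{1-d/4}\le\lambda\rho^{-a}$ for $a=(\log\lambda)/(4\lambda)$. For the second, use $L_d\le\lambda^2(K/\lambda)^d\le K(4K\log K)^{d/2}$. For the third, $R_T/(\rho T)\le C^d\lambda^{-1/8}$, and at most $\rho T$ local arms are pulled. ∎

### 4.2 Technical Challenges and the Proof Outline

Suppose a root examines each of its $K$ options for $n$ rounds and then commits. The examination costs $K\sqrt{Ln}$, and the error in its choice costs $T\sqrt{V/n}$. Balancing the two gives the recursion for $L_j$ in (3). If valuation were as hard as learning, this would give $L_d=K^d$.

The gain comes from the recursion for $V_j$. A trial inspects a $D^{-2}$ fraction of the options, so it rarely sees the best one. Lemma 3.2 turns $O(D)$ trials into a nearly unbiased estimate of the best value, at a $1/D$ fraction of the usual cost. The variance grows by $e^{O(D)}$, which averaging over $b$ siblings absorbs when $D\asymp\log b$. Each inspected option is measured to the full accuracy that its trial requires. Bias from lower levels is therefore not amplified by the large weights in (5), and the gains multiply.

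Two difficulties remain. First, the best option may be far better than the rest, so missing it with constant probability would create too much bias. The random scale $u$ makes larger gaps easier to detect. Second, the trials incur more regret than ordinary play. We therefore run them only with probability $1/D$, and reweight their result.

### 4.3 Lower Bound on the Worst-Case Regret

**Theorem 4.3.** *Assume (2) and $T\ge(K\lambda)^d$. There is a prior on instances of $\mathcal H(b,d)$ with unit-variance Gaussian rewards under which every policy has expected regret at least $C^{-d}\rho\sqrt{L_dT}$.*

Thus Theorem 4.1 is tight up to constants for every fixed $d$. In the setting of Corollary 4.2(2), we also have $L_d\ge(K\log K)^{d/2}$. For such horizons it follows that
$$R_T^*=\rho\sqrt T\,K^{(1/4+o(1))d}\qquad\text{as }K,d\to\infty,$$
whereas (1) equals $\rho\sqrt T\,K^{d/2}$.

**Corollary 4.4.** *Consider any graph on $m$ agents with no isolated agent. Let $\lambda=\max\{1,\log m\}$, and assume (2) and $T\ge(K\lambda)^2$. Then $R_T^*\ge c\,mK\sqrt T/\lambda^{1/4}$, and the star attains this order.*

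*Proof.* A minimal edge cover is a union of vertex-disjoint stars with at least $m/2$ edges in total. Put independent priors from Theorem 4.3 on these stars, and zero means on the other edges. The lower bounds add. Theorem 4.1 gives the claim for the star. ∎

## 5 Conclusion and Future Work

A learner need not pay for every local arm, even when each group has its own decision to make. On hierarchies, the minimax regret is governed by separate costs for learning and for valuation, linked by (3).

Our constants are large, and we make no claim about practical performance. We have not determined the best constant per level, or the minimax rate when $b$ is too large for (2). It would also be interesting to know which other hypergraphs allow a polynomial saving.

## References

- Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research*.
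- Bargiacchi, E.; Verstraeten, T.; Roijers, D.; Nowé, A.; and van Hasselt, H. 2018. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*.
- Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory*.
- Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Degenne, R.; and Perchet, V. 2016. Combinatorial semi-bandit with known covariance. *NeurIPS*.
- Drucker, A. 2012. Improved direct product theorems for randomized query complexity. *Computational Complexity*.
- Foster, D. J.; Krishnamurthy, A.; and Luo, H. 2019. Model selection for contextual bandits. *NeurIPS*.
- Jin, T.; Hsu, H.-L.; Chang, W.; and Xu, P. 2024. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. *AAAI*. arXiv:2312.15549.
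- Kong, W.; Valiant, G.; and Brunskill, E. 2020. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lee, J. N.; Kong, W.; Pacchiano, A.; Muthukumar, V.; and Brunskill, E. 2023. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
- Ma, C.; Zhu, B.; Jiao, J.; and Wainwright, M. J. 2021. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Moitra, A.; and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Nisan, N.; and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity*.
- *Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity.* 2026. arXiv:2612.11476.
- Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. *COLT*.
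- Rhee, C.-H.; and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- *Statistical limits and adaptive estimation of pass@N.* 2026. arXiv:2612.08876.
- Verstraeten, T.; Bargiacchi, E.; Libin, P.; Helsen, J.; Roijers, D.; and Nowé, A. 2020. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. *Scientific Reports*.
- Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. *AISTATS*.
- Wu, Y.; and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zhang, R.; and Combes, R. 2024. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. *NeurIPS*.

## Appendix A: Related Works

MAMAB is a combinatorial semi-bandit with $A_{\rm loc}$ base arms and actions of size $\rho$. For independent rewards, gap-dependent bounds with leading term $\tilde O(A_{\rm loc}\log T/\Delta_{\min})$ are known (Degenne and Perchet 2016; Zhang and Combes 2024). Their remaining terms grow with $\rho$, as they must, since disjoint groups already force (1).

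Wagenmaker, Katz-Samuels, and Jamieson (2021) adapt to the action set through a Gaussian width. On $\mathcal H(b,d)$ this width is at least $c\rho K^{d/2}$ for every design. To see this, choose the non-leaf arms uniformly, maximize over the leaves, and apply Jensen's inequality. Their worst-case bound is therefore at least of order (1) here.

That an optimal value can be cheaper to estimate than an optimal policy was shown for contextual bandits by Kong, Valiant, and Brunskill (2020). See also Lee et al. (2023), who use polynomial approximation, and arXiv:2612.11476. Foster, Krishnamurthy, and Luo (2019) exploit a related separation for model selection.

Polynomial estimators and moment-matching lower bounds are established tools (Cai and Low 2011; Wu and Yang 2019; Ma et al. 2021). The closest analogues of one level of our estimator are lossy population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017) and pass@$N$ estimation (arXiv:2612.08876). The former works also use complex-analytic estimates. The quadratic gain in Lemma 3.2 is the one behind the approximate degree of OR (Nisan and Szegedy 1994), and our polynomial is built from the Jackson kernel. Lemma F.2 is the usual dual construction. Our contribution is to make these tools work with low regret, against adaptive learners, and recursively with a constant loss per level.

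Select borrows from MOSS (Audibert and Bubeck 2009) and from median-based indices (Bubeck, Cesa-Bianchi, and Lugosi 2013). The reweighting in Step 4 is a randomized correction as in Rhee and Glynn (2015). Lemma F.3 is a direct product argument of a kind familiar in query complexity (Drucker 2012).

## Appendix B: Table of Notations

| Symbol | Description |
|---|---|
| $b,\ d,\ \rho$ | branching factor, group size, number of groups |
| $\lambda$ | $\max\{1,\log b\}$ |
| $L_j,\ V_j$ | learning and valuation costs at level $j$ |
| $v,\ v_k$ | value of a tree and of its option $k$ |
| $\eta,\ \delta$ | accuracy of the option chosen by HEX and of its value estimate |
| $D,\ M$ | degree parameters of the upper and lower bounds, both of order $\lambda$ |

## Appendix C: Frequentist Regret Analysis of HEX

**Proposition C.1.** *Suppose the options have $(L,V)$-routines with $1\le V\le L\le\lambda^2V$. Then Algorithm 1 fits in $n$ rounds and satisfies*
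$$\mathbb E\,\mathrm{Reg}\le Cn\eta,\quad\|\mathrm{Reg}\|_2\le C\sqrt b\,n\eta,\quad|\mathbb EZ-v|\le C\delta,\quad\|Z-v\|_2\le C\sqrt b\,\delta.\tag{7}$$
*Consequently, HEX on a forest is a $(\kappa K\sqrt{LV},\ \kappa KV/\lambda)$-routine for a universal $\kappa\ge1$.*

We prove this in the four steps below. Let $\Delta_0=v-v_{k_0}$. By Lemma 3.1 and (4),
$$\|\Delta_0\|_2\le C\eta,\qquad\eta^2/\delta^2\le D\sqrt{L/V}\le14D^2.\tag{8}$$
If $\delta\ge1$, the claims about $Z$ are immediate and Steps 3 and 4 are skipped. When discussing those steps we therefore assume $\delta<1$, so that $n_1\le2V/\delta^2$.

### C.1 Bounding the number of rounds

Step 2 uses at most $54KV/\eta^2\le n/4$ rounds. By (2), every trial has
$$|S|\le3Ku^2/D^2,\qquad 2r-1\le4K/D^2.\tag{9}$$
A trial therefore uses at most $170KV/(D^2\delta^2)$ rounds. Steps 3 and 4 together use at most $340KV/(D\delta^2)=n/2$ rounds.

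### C.2 Bounding the estimation error

Condition on $k_0$. The trial outputs are then i.i.d. Each has the form $Y=v_k+X$, where $k$ is the selected option. By Lemma F.1, $\mathbb P(|X|\ge x)\le(2\delta/x)^{2r}$ and $\|X\|_2\le3\delta$, also conditionally on everything that precedes the final calls. With Lemma 3.1, this gives a universal $C_1$ such that, conditionally on $(k_0,u,S)$,
$$\big\|Y-\max_{i\in S}v_i\big\|_2\le C_1u\delta.\tag{10}$$

Since $v_k\le v$ and $6D^2\le e^{2r}$, the first integral in (6) is at most
$$\int_0^\infty\min\{1,(2e\delta/x)^{2r}\}\,dx\le4e\delta .$$

For the second integral, put $q(x)=\mathbb P(Y>v-x\mid k_0)$ and $x_u=2C_1u\delta$. A trial uses scale $u$ with probability at least $1/(2u)$. It then includes a best option with probability at least $u^2/D^2$. By (10) and Chebyshev's inequality, for every $x\ge x_u$,
$$q(x)\ge\frac u{4D^2},\qquad\text{and hence}\qquad F(q(x))\le\frac{16(1-q(x))}{u^2}.$$
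Split the integral at $x_1,x_2,x_4,\dots,x_D$. Summing over dyadic $u$,
$$\int_0^\infty F(q(x))\,dx\le x_1+\sum_{u<D}\frac{16x_u}{u^2}+\frac{16\,\mathbb E[(v-Y)_+\mid k_0]}{D^2}\le C\delta+\frac{16\Delta_0}{D^2}.$$
The last step uses (10) and $k_0\in S$. Averaging over $k_0$ and applying (8) yields $|\mathbb EW-v|\le C\delta$. The coin in Step 4 is independent of $Y_0$ and of the trials, so $\mathbb EZ=\mathbb EW$.

Finally, (8) and (10) give $\|Y_i-v\|_2\le CD\delta$ for $0\le i\le J$. The weight bounds in Lemma 3.2 and (4) then give
$$\|Z-v\|_2\le CD^3\,16^D\delta\le C\,32^D\delta\le C\sqrt b\,\delta .$$

### C.3 Bounding the regret

We bound each contribution in $\|\cdot\|_2$. Step 2 contributes $CK\sqrt{LV}/\eta\le Cn\eta$. Measuring all later rounds against $v_{k_0}$ in place of $v$ accounts for at most $n\Delta_0$, whose norm is at most $Cn\eta$. The calls in Steps 3 and 5 contribute $2\sqrt{Ln}\le Cn\eta$, because $L\le\lambda\sqrt{LV}\le K\sqrt{LV}$.

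Measure a trial against $\max_{i\in S}v_i\ge v_{k_0}$. Conditionally on $(k_0,u,S)$, Lemma 3.1 and (9) bound its contribution by
$$\frac{C|S|\sqrt{LV}}{u\delta}+(2r-1)\big(Cn_1u\delta+\sqrt{Ln_1}\big)\le\frac{CK\sqrt{LV}}{D\delta}.$$
By (8), all trials together contribute at most $Cn\eta^2/\delta\le CDn\eta$. They are run with probability $1/D$. Hence $\mathbb E\,\mathrm{Reg}\le Cn\eta$ and $\|\mathrm{Reg}\|_2\le CDn\eta\le C\sqrt b\,n\eta$. This proves (7).

### C.4 Putting Everything Together

Sibling trees use disjoint groups and independent randomness, so their runs are independent. For independent $X_1,\dots,X_b$,
$$\Big\|\frac1b\sum_iX_i\Big\|_2\le\max_i|\mathbb EX_i|+\frac1{\sqrt b}\max_i\|X_i\|_2 .$$
By (7), the forest has $\|\mathrm{Reg}\|_2\le Cn\eta$ and estimation error at most $C\delta$. The definitions of $\eta$ and $\delta$, with $D\ge\lambda/14$, complete the proof of Proposition C.1.

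By induction, every $j$-forest has a $(\kappa^jL_j,\kappa^jV_j)$-routine. These pairs satisfy the hypothesis of the proposition. Applying (7) at the root gives $R_T\le C\rho\sqrt{\kappa^{d-1}L_dT}$, which proves Theorem 4.1. ∎

## Appendix D: Proof of Supporting Lemmas

### D.1 Proof of Lemma 3.1

The case $\delta\ge1$ is immediate. Otherwise $n_0\le2V/\delta^2$, and the number of rounds is at most $9|S|n_0+18|S|n_0\le54|S|V/\delta^2$.

Calls are independent, so we may draw all potential measurements in advance. Let $X_{i,u}$ be the error of the measurement of size $n_0/u$ of option $i$. Lemma F.1 with $r=5$ gives $\|X_{i,u}\|_8\le C\delta\sqrt u$. The same bound with $u=1$ holds for each full measurement.

The error of the average of the first $s$ full measurements is thus $\beta_i+\bar X_{i,s}$. Here $|\beta_i|\le C\delta$, and $\bar X_{i,s}$ is an average of centered i.i.d. variables with $\mathbb E\bar X_{i,s}^4\le C\delta^4/s^2$.

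Fix a best option $*$ in $S$. Let $\xi\ge0$ be the supremum of the amounts by which its potential indices fall below its value. Since $(|x|-a)_+^2\le x^8/a^6$, summing over dyadic $u$ gives
$$\mathbb E\xi^2\le\sum_{u\ge2}\frac{C\delta^8u^4}{\delta^6u^{9/2}}+2\beta_*^2+2\Big(\sum_{s\ge1}\mathbb E\bar X_{*,s}^4\Big)^{1/2}\le C\delta^2 .$$
Whenever option $i$ is chosen with index $U$, its gap satisfies $\Delta_i\le\xi+U-v_i$. We bound the regret due to these gaps in three parts.

*First measurements.* Each costs at most $9\le9n_0\delta$.

*Measurements following one of size $n_0/u$, for $u\ge2$.* Such a measurement takes $18n_0/u$ rounds. If it occurs, then $\Delta_i\le\xi+|X_{i,u}|+\delta u^{3/4}$, and the right side has norm at most $C\delta u^{3/4}$. Summing over $u$ gives $Cn_0\delta$ per option.

*Repeats.* A repeat following $s$ full measurements of $i$ has $\Delta_i^2\le C(\xi^2+\delta^2+\bar X_{i,s}^4/\delta^2)$. Each pair $(i,s)$ occurs at most once, and there are at most $2|S|$ repeats. Therefore
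$$\mathbb E\sum_{\rm repeats}\Delta_i^2\le C|S|\delta^2 .$$
There are at least $|S|$ repeats, so the returned option has $\|\Delta\|_2\le C\delta$. By Cauchy–Schwarz, the gaps of the repeats contribute regret of norm at most $C|S|n_0\delta$.

It remains to count the regret inside the calls. Measurements that are not full contribute $C\sqrt{Ln_0}$ per option, by a geometric sum. Each of the $2|S|$ full measurements contributes at most $9\sqrt{Ln_0}$, conditionally on the past. The total norm is at most $C|S|(n_0\delta+\sqrt{Ln_0})\le C|S|\sqrt{LV}/\delta$. ∎

### D.2 Proof of Lemma 3.2

The polynomial defining the $\alpha_i$ has constant term $1$ and degree less than $J$. Its coefficients have absolute sum at most $16^D$. Thus $\alpha_0=1$, $\alpha_J=0$, and $\sum_i|\alpha_i|\le16^D$, which gives the claims about the weights.

Let $G(y)$ be the number of indices with $Y_i>y$. Writing each $Y_{(i)}-v$ as an integral of indicators and telescoping gives
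$$W-v=\int_v^\infty(1-\alpha_{G(y)})\,dy-\int_{-\infty}^v\alpha_{G(y)}\,dy .$$
Taking expectations proves (6) with $F(q)=\sum_i\alpha_i\binom Jiq^i(1-q)^{J-i}$.

Put $q=\sin^2\phi$ with $\phi\in[0,\pi/2]$. De Moivre's formula, with $t=\tan^2\phi$, gives
$$F(q)=(1-q)s^4,\qquad s=\frac{\sin D\phi}{D\sin\phi}=\frac1D\sum_{l=0}^{D-1}\cos\big((D-1-2l)\phi\big).$$
Hence $s^2\le\min\{1,1/(D^2q)\}$ and $1-s\le D^2\phi^2/2\le\pi^2D^2q/8$. The bounds on $F$ follow, using $1-F(q)\le q+4(1-s)$. ∎

## Appendix E: Proof of the Lower Bound

All rewards in this appendix are Gaussian with variance $1$. A *strategy* plays adaptively for a bounded number of rounds, and may randomize or stop early. Set
$$M=\lceil2\lambda\rceil,\qquad\tau=\frac1{192M},\qquad B=\Big\lfloor\frac K{2304M}\Big\rfloor,\qquad\gamma=\frac1{1200}.$$
Until the end of the proof, assume $b\ge b_0$ for a large universal $b_0$. Then (2) gives $K\ge1152M^2$ and $K/(13824\lambda)\le B\le K/\lambda$.

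### E.1 Hiding the value of a tree

Let $\psi(x)=\min\{x^2,|x|\}$. A pair of priors $(Q_0,Q_1)$ is **$n$-hard** if every strategy that stops after $N\le n$ rounds satisfies
$$\mathbb E_0\,\psi(\ell-1)\le\tau+\mathbb E_0N/n .$$
Here $\ell$ is the likelihood ratio of the transcript under $Q_1$ relative to $Q_0$, and $\mathbb E_0$ is expectation under $Q_0$.

Given such a pair on options, define priors $\Pi_0,\Pi_1$ on a tree. For $\Pi_i$, draw $z$ from the law $\nu_i$ of Lemma F.2, and *mark* each option independently with probability $z/K$. Then draw marked options from $Q_1$ and the others from $Q_0$, independently.

**Lemma E.1.** *If $(Q_0,Q_1)$ is $n$-hard, then for every strategy with at most $Bn$ rounds, the transcripts under $\Pi_0$ and $\Pi_1$ have total variation distance at most $e^{-M}$.*

*Proof.* Let $\mathbb E_0$ refer to the prior with no marks. Relative to it, the likelihood ratio given $z$ is the polynomial
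$$\Lambda(z)=\prod_{k=1}^K\Big(1+\frac zK(\ell_k-1)\Big),$$
where $\ell_k$ is the likelihood ratio of the transcript of option $k$.

Fix a complex $z$ with $|z|=48M^2$. Put $p=z/K$ and $a=|p|\le1/24$. If option $k$ is played for $N_k$ rounds, define
$$\theta_k=\min\{N_k/n,1\},\qquad f_k=|1+p(\ell_k-1)|\,(1-12a\theta_k).$$

We claim that $\mathbb E_0f_k\le1+2a\tau$ for every strategy that plays option $k$ alone. Let $1+x$ be the likelihood ratio of its first $\min\{N_k,n\}$ rounds, and put
$$\Phi=1+x\operatorname{Re}p+2a\psi(x)+4a\theta_k .$$
If $N_k<n$, then $|1+p(\ell_k-1)|\le\Phi$, because
$$|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\}\qquad\text{for complex }w.$$
If $N_k\ge n$, condition on the first $n$ rounds. Likelihood ratios form a martingale, so the conditional mean of $|1+p(\ell_k-1)|$ is at most $1+a+a(1+x)$. This is at most $\Phi$, since $|x|\le1+\psi(x)$.

The same inequality gives $\Phi\ge1-a\ge1/2$. Using $\mathbb E_0x=0$ and hardness, we obtain
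$$\mathbb E_0f_k\le\mathbb E_0\Phi-6a\,\mathbb E_0\theta_k\le1+2a\tau,$$
as claimed.

Now $1-12a\theta_k\ge e^{-24a\theta_k}$ and $\sum_k\theta_k\le B$. Lemma F.3 therefore gives
$$\mathbb E_0|\Lambda(z)|\le\exp(2a\tau K+24aB)\le e^M .$$
By Cauchy's formula, the coefficient $\Lambda_i$ of $z^i$ satisfies $\mathbb E_0|\Lambda_i|\le e^M(48M^2)^{-i}$. The $i$th moments of $\nu_0$ and $\nu_1$ agree for $i\le M$, and otherwise differ by at most $(6M^2)^i$. Hence
$$\mathbb E_0\Big|\int\Lambda\,d(\nu_0-\nu_1)\Big|\le e^M\sum_{i>M}8^{-i}\le e^{-M}.\qquad∎$$

Call a pair **$g$-separated** if, for some $\mu$, the value under $Q_i$ always lies within $g/10$ of $\mu+ig$, for $i=0,1$.

**Lemma E.2.** *Let $j\ge1$, let $n\ge V_j$ be an integer, and let $0<g\le\gamma^j\sqrt{V_j/n}$. On any set of $b'\in[b/3,b]$ sibling $j$-trees, there is a $g$-separated pair whose transcripts have total variation distance at most $1/4$ for every strategy with at most $n$ rounds.*

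*Proof.* Put $n_0=\lceil n/B^j\rceil\le2n/B^j$ and $g_0=(2n_0)^{-1/2}$. On a single local arm, the point masses at $0$ and $g_0$ are $g_0$-separated. They are also $n_0$-hard. Indeed, $\psi(x)\le4(x-\log(1+x))$ for $x>-1$, so
$$\mathbb E_0\psi(\ell-1)\le4\,\mathbb E_0[-\log\ell]=2g_0^2\,\mathbb E_0N=\mathbb E_0N/n_0 .$$

Suppose we have a $g_{i-1}$-separated, $n_0B^{i-1}$-hard pair on $(i-1)$-forests. Form $\Pi_0$ and $\Pi_1$ on $i$-trees. The value of the tree is within $g_{i-1}/10$ of $\mu$ if no option is marked, and of $\mu+g_{i-1}$ otherwise.

Let $g_i$ be the mean value under $\Pi_1$ minus that under $\Pi_0$. Lemma F.2 gives $g_i\ge2g_{i-1}/5-g_{i-1}/5=g_{i-1}/5$. All values therefore lie in an interval of length $6g_i$.

For each of the two priors, draw the sibling trees independently. Use $b$ trees if $i<j$, and $b'$ trees if $i=j$. Condition on their average value being within $g_i/10$ of its mean. The resulting pair is $g_i$-separated. By Chebyshev's inequality, each conditioning removes probability at most $2700/b$.

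Before conditioning, we can change the prior of one tree at a time and apply Lemma E.1, treating the other trees as internal randomness. Over $n_0B^i$ rounds, the new pair thus has total variation distance at most
$$be^{-M}+5400/b\le\tau/2 .$$
Since $\psi(x)\le|x|$, it is $n_0B^i$-hard. This completes the induction.

At level $j$ we have $n_0B^j\ge n$ and $g_j\ge\frac12\,5^{-j}\sqrt{B^j/n}\ge g$. Multiply all means by $t=g/g_j$. This cannot help a strategy, since the new rewards can be simulated from the old rewards $X$ as $tX+\sqrt{1-t^2}\,\mathcal N(0,1)$. ∎

### E.2 From hidden values to regret

**Lemma E.3.** *Let $j\ge1$, let $T\ge(K\lambda)^j$ be an integer, and put $w=\gamma^j\sqrt{L_j/T}$. There is a prior on $j$-trees under which the value lies in an interval of length $w$, and every $T$-round strategy has $\mathrm{Reg}\ge128^{-j}Tw$ with probability at least $1/8$.*

*Proof.* For $j=1$, give a uniformly random arm mean $w$ and the others mean $0$. Let $N$ count the pulls of that arm. Comparing with the all-zero instance, Pinsker's and Jensen's inequalities give
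$$\mathbb EN\le T/K+T\sqrt{w^2T/(4K)}=T/K+\gamma T/2.\tag{11}$$
This is at most $3T/8$, so $N\le T/2$ with probability at least $1/4$.

For $j\ge2$, write $L=L_{j-1}$ and $V=V_{j-1}$, and set
$$n=\big\lceil(T/K)\sqrt{V/L}\,\big\rceil,\qquad w'=\gamma^{j-1}\sqrt{L/n}.$$
Then $V\le(K\lambda)^{j-1}\le n\le T/2$, and (3) gives $L_j/(2T)\le V/n\le L_j/T$. It follows that
$$w\le\gamma^{j-1}\sqrt{V/n},\qquad w'\le\lambda w/\gamma,\qquad Knw'\ge Tw.\tag{12}$$

Split the children of the root into $\lfloor b/2\rfloor$ *signal* children and $b''=\lceil b/2\rceil$ *cost* children. The signal children hide the best root arm, and the cost children make each root arm expensive to examine. We draw the two parts independently, and independently for each root arm.

- Draw the cost children independently from the inductive prior for horizon $n$. Condition on their average value being within $w/10$ of its mean. By (12) and Chebyshev's inequality, this removes probability at most $C\lambda^2/b$.
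- For the signal children, take the $w$-separated pair $(Q_0,Q_1)$ that Lemma E.2 provides for $n$ rounds. Under $\mathbb P_0$, every root arm uses $Q_0$. Under $\mathbb P_k$, root arm $k$ uses $Q_1$ instead.

Our prior is $\frac12\mathbb P_0+\frac1{2K}\sum_{k=1}^K\mathbb P_k$.

Let $s\in[1/3,1/2]$ be the fraction of signal children. For some $\mu$, every option has value within $w/10$ of $\mu$ or of $\mu+sw$, according to whether it uses $Q_0$ or $Q_1$. The value of the tree therefore lies in an interval of length $w$. Under $\mathbb P_k$, every option other than $k$ has gap at least $w/3-w/5\ge w/8$.

Fix a strategy, and let $N_k$ count the plays of root arm $k$.

*Case 1: $\frac1K\sum_k\mathbb P_0(N_k>n)\le1/2$.* The event $\{N_k\le n\}$ can be decided with at most $n$ rounds of access to option $k$. Lemma E.2 thus gives $\frac1K\sum_k\mathbb P_k(N_k\le n)\ge1/4$. On this event, the regret under $\mathbb P_k$ is at least $(T-n)w/8\ge Tw/16$. Under our prior, this happens with probability at least $1/8$.

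*Case 2: $\frac1K\sum_k\mathbb P_0(N_k>n)>1/2$.* Fix $k$. Say that a cost child *pays* if $N_k\ge n$ and its own regret during the first $n$ plays of $k$ is at least $128^{1-j}nw'$. Assign it the variable
$$f=\mathbf 1\{N_k\ge n\}\,2^{-\mathbf 1\{\text{it pays}\}}.$$
First omit the conditioning of the cost children of $k$. By induction, $\mathbb Ef\le15/16$ for every strategy on one child. This includes strategies that stop early, since extending them can only increase $f$. Lemma F.3 and Markov's inequality give
$$\mathbb P\big(N_k\ge n\text{ and fewer than }b''/16\text{ children pay}\big)\le\big(2^{1/16}\cdot15/16\big)^{b''}\le0.98^{\,b''}.$$
Restoring the conditioning adds at most $C\lambda^2/b$. Under $\mathbb P_0$, the probability is therefore at most $1/16$.

Call $k$ *costly* if at least $b''/16\ge b/32$ of its children pay. The expected fraction of costly arms is at least $7/16$. Hence at least $K/4$ arms are costly with $\mathbb P_0$-probability at least $1/4$.

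In each round, the gap of the tree is the gap of the chosen option plus the average gap of the children. All these terms are nonnegative. On the event above, (12) gives
$$\mathrm{Reg}\ge\frac K4\cdot\frac1{32}\cdot128^{1-j}nw'\ge128^{-j}Tw .$$
Under our prior, this happens with probability at least $1/8$. ∎

**Proof of Theorem 4.3.** For $b\ge b_0$, Lemma E.3 with $j=d$ gives expected regret at least $\frac18(\gamma/128)^d\rho\sqrt{L_dT}$.

For $b<b_0$, give all groups but one zero means. The remaining group is a $K^d$-armed bandit. Applying (11) with $K^d\ge2$ arms gives expected regret at least $c\sqrt{K^dT}$. This is at least $c\,b_0^{-d}\rho\sqrt{L_dT}$, since $\rho\le b_0^d$ and $L_d\le K^d$. ∎

## Appendix F: Auxiliary Lemmas

**Lemma F.1.** *Let $X$ be the median of $2r-1$ independent variables, each with second moment at most $\sigma^2$. Then $\mathbb P(|X|\ge x)\le(2\sigma/x)^{2r}$ and $\|X\|_2\le3\sigma$.*

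*Proof.* If $|X|\ge x$, at least $r$ of the variables have absolute value at least $x$. A union bound gives probability at most $\binom{2r-1}r(\sigma/x)^{2r}$. The norm bound is immediate for $r=1$, and follows by integration for $r\ge2$. ∎

**Lemma F.2.** *If $K\ge6M^2$, there are probability laws $\nu_0,\nu_1$ on $[0,6M^2]$ with equal moments up to order $M$ and*
$$\int(1-z/K)^K\,d(\nu_0-\nu_1)\ge2/5 .$$

*Proof.* Take the nodes $z_i=2+2M^2(1-\cos(i\pi/M))$ for $0\le i\le M$. Let $c_i$ be the Lagrange weights, so that $h(0)=\sum_ic_ih(z_i)$ for every polynomial $h$ of degree at most $M$. The sign of $c_i$ is $(-1)^i$.

Take $h(z)=\mathrm{Ch}_M(1-(z-2)/(2M^2))$, where $\mathrm{Ch}_M$ is the Chebyshev polynomial of degree $M$. This gives
$$\sum_i|c_i|=\mathrm{Ch}_M(1+M^{-2})\le\cosh\sqrt2<2.2 .$$
Consider the signed measure with mass $1$ at $0$ and mass $-c_i$ at $z_i$. It annihilates polynomials of degree at most $M$, so its positive and negative parts have equal mass, at most $1.6$. Since every $z_i\ge2$, it integrates $(1-z/K)^K$ to at least $1-2.2e^{-2}>0.7$. Normalize the two parts to obtain $\nu_0$ and $\nu_1$. ∎

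**Lemma F.3.** *Consider $s$ bandit problems with finite action sets, independent priors, and independent noise. Let $f_k\ge0$ depend on the means and the transcript of problem $k$. Suppose $\mathbb Ef_k\le a$ for every strategy that plays problem $k$ alone for at most $n$ rounds. Then $\mathbb E\prod_kf_k\le a^s$ for every strategy that interleaves the problems and plays each at most $n$ times.*

*Proof.* Given the full transcript, the posterior factorizes, and its $k$th factor depends only on the transcript of problem $k$. We may therefore replace each $f_k$ by its posterior mean.

For a transcript $x$ of problem $k$ of length $n$, put $G_k(x)=f_k(x)$. For shorter transcripts, define recursively
$$G_k(x)=\max\Big\{f_k(x),\ \max_A\mathbb E\big[G_k(x,A,Y)\mid x,A\big]\Big\},$$
where $A$ is the next action and $Y$ its observation. Then $G_k\ge f_k$. Also $G_k(\emptyset)\le a$, because the maximizing choices define a strategy for problem $k$.

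Each step of an interleaving changes one factor of $\prod_kG_k$ and does not increase that factor's conditional mean. The product is thus a supermartingale, and optional stopping gives the claim. Simultaneous play is a special case of interleaving. ∎
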